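# Exact pricing does not suffice for constructing classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation builds a classification tree from root-to-leaf paths, which it obtains by solving a pricing problem. This paper asks what the approach could achieve if pricing were free. Consider data sets with binary features $F$ that some tree of depth $k$ classifies perfectly. Plain enumeration finds such a tree in about $|F|^k$ steps. Under the Strong Exponential Time Hypothesis, an algorithm with an exact pricing oracle still needs time $|F|^{(1-o(1))k}$. Our main result concerns heuristics. Under the Gap Exponential Time Hypothesis, time $|F|^{\Omega(k)}$ is needed even to reach accuracy $1/2+\varepsilon$. This remains true when the output tree has depth $(1+\delta)k$ and the oracle prices paths of length $2^{\delta k}$. Finally, for algorithms that see the features only through generated columns, we show unconditionally that output depth $2^k$ is necessary and sufficient, up to factors of order $k$.

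## 1. Introduction

A decision tree classifies an observation through a short sequence of tests on its features. Shallow trees are easy to interpret, so much work has gone into finding the most accurate tree of a given depth $k$. With binary features $F$ and data rows $R$, recursive enumeration does this in time $O(|F|^k|R|)$ for fixed $k$.

Firat, Crognier, Gabor, Hurkens and Zhang [1] proposed to use Column Generation (CG) instead. Their master problem has one variable for each root-to-leaf path and few constraints. Their pricing problem searches for a single path of largest reduced cost. They found the master relaxation to be strong in experiments, and they left two tasks open: an efficient pricing algorithm, and an efficient Branch-and-Price algorithm.

Behind this programme lies a basic question. If the best path can be found for any dual values, can a good tree be found? We study the question by giving the algorithm an oracle that solves the pricing problem exactly. The algorithm may do anything with the answers.

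We obtain three results.

1. The oracle does not improve the leading term of the exponent of plain enumeration (Theorem 2).
2. It does not allow an efficient algorithm to do noticeably better than guessing, even when a perfect tree exists (Theorem 3). This is the main result.
3. If the features are seen only through generated columns, accuracy must be paid for with exponentially larger depth (Theorem 6 and Proposition 7).

Table 1 summarizes the results.

| Depth of output | Accuracy | Cost with a pricing oracle | Assumption |
|---|---|---|---|
| $k$ | $1$ | time $\lvert F\rvert^{(1-o(1))k}$ needed | SETH |
| $(1+\delta)k$ | $1/2+\varepsilon$ | time $\lvert F\rvert^{\Omega(k)}$ needed | Gap-ETH |
| $\varepsilon2^k/(4k)$ | $1/2+\varepsilon$ | $2^{\Omega(\lvert R\rvert)}$ calls needed, if features are seen only in columns | none |
| $k\lceil2^k\ln(1/\varepsilon)\rceil$ | $1-\varepsilon$ | $O(4^k\ln(1/\varepsilon))$ calls suffice | none |

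*Table 1: Results for data sets that have a perfect tree of depth $k$.*

The first two results rest on one observation. A tree must choose the tests near its root before it knows which branch a row will take further down. A path knows its branch in advance. We build data sets in which the upper tests commit to an assignment of a formula and each lower branch checks a small part of it. Satisfying one branch is easy, but satisfying most of them amounts to solving the formula.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes data sets on which pricing is easy. Sections 5, 6 and 7 prove the three results, and Section 8 discusses their scope.

## 2. Related work

**Decision trees.** Hyafil and Rivest [2] gave the first NP-hardness result for constructing trees. Later lower bounds concern parameterized complexity [3], superpolynomial running times [4] and cryptographic hardness of learning [5]. None of them gives the algorithm a pricing oracle. Hardness that applies to every form of output classifier cannot survive such an oracle, since it yields an accurate decision list by Rivest's greedy method [6].

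The result closest in spirit to ours is that of Koch, Strassle and Tan [7]. They show that learning a smallest tree remains NP-hard when membership queries are allowed. Our oracle is different, and our bounds concern fixed depth and near-trivial accuracy.

**Column generation for trees.** Firat et al. [1] prove that pricing is polynomial for fixed depth and NP-hard for unbounded depth. Patel, Desaulniers and Lodi [8] merge the pricing problems and add cutting planes. Tu and Fan [9] obtain an integral relaxation by making paths agree on whole shared prefixes. Hu, Chen and Allen [10] generate subtrees as columns. We know of no earlier lower bound for arbitrary tree construction algorithms that have exact pricing at their disposal.

**Techniques.** Splitting the variables of a formula into blocks follows Pătraşcu and Williams [11]. Similar groupings under Gap-ETH appear in [12]. The pattern of commitment followed by a random challenge comes from interactive proofs [13]. Hiding information at an address that must first be computed is the cheat sheet idea of Aaronson, Ben-David and Kothari [14]. Black-box lower bounds for optimization oracles were studied in online learning by Hazan and Koren [15].

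## 3. Preliminaries

A data set consists of rows $R$, features $F$, values $f(r)\in\{0,1\}$ and targets $y_r\in\{0,1\}$. Rows may be repeated, and all have unit weight. Lower bounds for this case also apply to numerical features and to more classes.

Each internal node of a tree tests a feature and sends a row left on value 0 and right on value 1. Each leaf predicts a target. The *accuracy* is the fraction of correctly predicted rows, and a tree of accuracy 1 is *perfect*. We write $N_{int}$ for the internal nodes of the full binary tree of depth $k$, and $[n]=\{1,\dots,n\}$.

> **Problem:** Pricing of length $D$.
>
> **Instance:** Directions $\sigma_1,\dots,\sigma_D\in\{0,1\}$, integer row weights $\omega_r$ and integer costs $\kappa_{j,f}$, of any sign.
>
> **Question:** Find features $f_1,\dots,f_D$ that maximize
> $$\sum_{r:\ f_j(r)=\sigma_j\text{ for all }j}\omega_r\;-\;\sum_{j=1}^D\kappa_{j,f_j}.$$

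After scaling, the pricing problem of [1] is the case $D=k$. The leaf fixes the directions, the target and the row duals give $\omega$, and the consistency duals give $\kappa$. Large costs forbid splits. The requirement in [1] that the splits of a path be distinct can be enforced with $O(\log|F|)$ calls for fixed $D$, by colour coding [16].

An *oracle algorithm* is a randomized algorithm that receives the whole data set. At any time it may write down a pricing instance on that data set and receive an arbitrary optimal answer in one step.

This model includes the heuristic of [1]. It also includes every Branch-and-Price method whose cuts and branching constraints are linear in the incidences of paths with rows and splits, because their duals only change $\omega$ and $\kappa$.

We use two standard hypotheses, both for randomized algorithms.

**SETH**, in its sparse form [17]. For every $\eta>0$ there are $q$ and $A$ such that satisfiability of $q$-CNF formulas with $N$ variables and at most $AN$ clauses cannot be decided in time $O(2^{(1-\eta)N})$.

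**Gap-ETH** [18, 19]. There are $\gamma,\eta>0$ and $A\ge1$ for which the following cannot be done in time $O(2^{\eta N})$. Given a 3-CNF formula with $N$ variables and at most $AN$ clauses, distinguish whether it is satisfiable or *far*. Far means that every assignment violates at least a fraction $\gamma$ of the clauses.

In the theorems, the depth $k$ is fixed while the data set grows. Constants in $O(\cdot)$ may depend on $k$ and $\varepsilon$.

## 4. Data sets with an easy pricing problem

A *family* is a set of $2^w$ features indexed by *labels* $a\in\{0,1\}^w$, such that on every row one of two things happens:

- all features of the family have the same value; or
- there are a coordinate $v\in[w]$ and a bit $x$ such that feature $a$ has value $a_v\oplus x$.

In the second case we say that the row *probes* the family with the pair $(v,x)$.

**Proposition 1.** *Suppose the features consist of $J$ given families and $E\ge1$ further features. Suppose the families are grouped into blocks of $m$, and no row probes families from two different blocks. Then, for fixed $J$ and $D$, pricing of length $D$ can be solved with $O(E^D\,|R|\,2^{4mw})$ additions, comparisons and elementary steps.*

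*Proof.* For each of the $D$ positions, guess either one of the further features or a family. There are $(J+E)^D=O(E^D)$ guesses. Only the labels remain to be chosen.

Discard every row that fails a test whose outcome does not depend on the label. Whether a remaining row follows the path depends only on the labels in the block that it probes. The objective is therefore a constant plus one term for each block, and the blocks can be optimized separately.

Fix a block. The *state* of a partial choice of labels records, for each family of the block, the pairs $(v,x)$ that pass all tests chosen so far in that family. There are at most $2^{2mw}$ states.

Process the positions assigned to the block in turn, trying all $2^w$ labels from each state. This gives the least cost of reaching every final state. A final state determines which of the rows probing this block follow the path. Evaluate every final state and keep the best. ∎

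The point is that the number of blocks does not appear in the exponent.

## 5. Finding an optimal tree

**Theorem 2.** *Assume SETH. Let $0<\varepsilon<1$ and let $k$ be sufficiently large. No oracle algorithm with calls of length at most $2^{\varepsilon k/4}$ decides in time $O(|F|^{(1-\varepsilon)k})$ whether a perfect tree of depth $k$ exists. This holds even when $|R|=O(\log|F|)$.*

*Proof.* Take $q$ and $A$ from SETH with $\eta=\varepsilon/2$, and consider a formula with these parameters. Put $h=\lfloor\varepsilon k/2\rfloor$ and $\ell=k-h$. Adding dummy variables, split the variables into $\ell$ blocks of size $w=\lceil N/\ell\rceil$.

Let $u_1,\dots,u_\ell$ be the first $\ell$ nodes on the leftmost path of the full tree. The left subtree of $u_\ell$ has $2^{h-1}$ internal nodes on its last level, which we call *checkers*. Distribute the clauses evenly among the checkers.

For a checker $c$, let $U_c$ be the variables in its clauses. Let $B_c$ be the assignments to $U_c$ that satisfy these clauses. If some $B_c$ is empty, the formula is unsatisfiable. Otherwise we construct the following data set.

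- *Features.* Node $u_i$ owns one feature for each assignment $a$ to block $i$. Checker $c$ owns one feature for each $b\in B_c$. Every other internal node owns a single feature.
- *Frame rows.* For each $x\in\{0,1\}^{N_{int}}$ there is a row on which all features owned by $u$ have value $x_u$. Its target $\psi(x)$ is the last bit read when one descends the full tree, following $x_u$ at each node $u$.
- *Test rows.* For each checker $c$, each $v\in U_c$ and each bit $x$, there is a row with target 1. If $v$ lies in block $i$, feature $a$ of $u_i$ has value $a_v\oplus x$. Feature $b$ of $c$ has value 1 exactly when $b_v=x$. The features of the other ancestors of $c$ send the row towards $c$. All remaining features have value 1.

Call a tree *canonical* if every node tests a feature that it owns, left leaves predict 0, and right leaves predict 1. Canonical trees are correct on all frame rows.

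We claim that no other tree of depth at most $k$ is. The function $\psi$ depends on all $2^k-1$ bits, so such a tree must test each bit exactly once. Suppose its root tested a bit other than that of the root of the full tree. Both restrictions of $\psi$ would still depend on the root bit, which would then be tested twice. So the root tests the right bit, and the claim follows by induction on the depth.

Now consider a test row in a canonical tree that uses $a$ at $u_i$ and $b$ at $c$. If $a_v\ne x$, the row turns right at $u_i$, reads only ones, and is predicted correctly. If $a_v=x$, it reaches $c$ and is predicted correctly exactly when $b_v=x$. Hence the tree is perfect exactly when every checker agrees with the assignment chosen at $u_1,\dots,u_\ell$. A perfect tree thus exists if and only if the formula is satisfiable.

The features of each $u_i$ form a family, and each row probes at most one family. The number of further features is $E=O(2^{qAN/2^{h-1}})$. For large $k$ and $D\le2^{\varepsilon k/4}$ we have $DqA\ell\le2^{h-1}$, so $E^D=O(2^w)$. Moreover $|F|=\Theta(2^w)$ and $|R|=O(w)$.

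By Proposition 1 with $m=1$, each oracle call can be answered with $O(2^{6w})$ operations. Each operation takes time linear in the length of the numbers, which the algorithm has itself written down. The assumed algorithm therefore decides satisfiability, without an oracle, in time $O(2^{((1-\varepsilon)k+6)w})$. Since $\ell\ge(1-\varepsilon/2)k$, this is $O(2^{(1-\varepsilon/2)N})$ for large $k$, contradicting SETH. ∎

## 6. Finding a tree that is better than guessing

Theorem 2 leaves room for a fast heuristic with a small loss in accuracy. Our main result excludes this.

**Theorem 3.** *Assume Gap-ETH. For every $0<\varepsilon<1/2$ there is $\delta>0$ such that the following holds for all sufficiently large $k$. No oracle algorithm with calls of length at most $2^{\delta k}$ and running time $O(|F|^{\delta k})$ distinguishes between these two cases:*

1. *some tree of depth $k$ is perfect;*
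2. *every tree of depth at most $(1+\delta)k$ has accuracy less than $1/2+\varepsilon$.*

*This holds even when $|R|=O(|F|^2)$.*

In particular, such an algorithm cannot find a tree of accuracy $1/2+\varepsilon$ whenever a perfect one exists.

Frame rows are of no use here, since a tree may now give up almost half of the data. Instead, the features themselves will force the tree to choose its labels before it learns which part of the formula is checked.

### 6.1 Encoding the formula

Take $\gamma,\eta,A$ from Gap-ETH, and let $H$ be the binary entropy function. We fix the following constants, which depend only on $\varepsilon$:

- $\alpha\in(0,\varepsilon/8]$ with $H(\alpha)+\alpha<\varepsilon/50$;
- $\rho=\lceil4/\alpha\rceil$ and $\theta=\gamma/(48\rho)$;
- an integer $m$ with $(1-\theta)^m\le\varepsilon/4$.

For a large integer $\ell$, put
$$s=\lfloor\varepsilon\ell/20\rfloor,\qquad K=\lceil2^{\alpha\ell}\rceil,\qquad J=m\ell,\qquad w=\rho\lceil N/\ell\rceil .$$

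The next proposition spreads an assignment over $\ell$ labels. If the formula is far, a locally satisfying assignment then disagrees with almost every label. The proof is in the Appendix.

**Proposition 4.** *Let $\ell$ be sufficiently large, and let $N$ be sufficiently large in terms of $\ell$. From a Gap-ETH formula one can compute, in time $2^w\mathrm{poly}(N)$, a set of at most $2^s$ challenges. Each challenge $c$ comes with:*

- *a list $U_c$ of coordinates in $[w]$, whose length is $O(N)$ and is the same for all $c$;*
- *a set $B_c$ of at most $2^{w/K}$ answers, where an answer $b$ specifies a bit $b_{i,v}$ for every $i\in[\ell]$ and $v\in U_c$.*

*For $a\in\{0,1\}^w$, let $d(a,b,i)$ be the fraction of entries $v$ of $U_c$ with $a_v\ne b_{i,v}$. Then:*

*(i) If the formula is satisfiable, there are labels $a^1,\dots,a^\ell$ such that every challenge has an answer $b$ with $d(a^i,b,i)=0$ for all $i$.*

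*(ii) If the formula is far and $a^1,\dots,a^\ell$ are any labels, then all but a fraction $\alpha$ of the challenges $c$ have the following property. For every $b\in B_c$, fewer than $\alpha\ell$ indices $i$ satisfy $d(a^i,b,i)<\theta$.*

### 6.2 The data set

Give each challenge an $s$-bit name. Introduce a dummy coordinate $\bot$, with $a_\bot=b_{i,\bot}=0$ for all labels and answers. Write $\mathrm{par}(x)$ for the parity of a bit string $x$.

**Rows.** A row is generated by the following random choices:

- a uniform target $y$, a uniform block $i^*\in[\ell]$ and a uniform challenge $c$;
- coordinates $v_1,\dots,v_m$, each equal to $\bot$ with probability $1/2$ and otherwise a uniform entry of $U_c$;
- a uniform string $x=(x_{i,p})\in\{0,1\}^J$, indexed by $i\in[\ell]$ and $p\in[m]$;
- $50s^2$-wise independent uniform bits $\xi(b,j)$, for $b\in B_c$ and $j\in[5s-1]$.

The choices are independent apart from the stated dependence on $c$.

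We obtain $\xi$ in the usual way, from a random polynomial of degree less than $50s^2$ over a field of characteristic 2 and size $O(2^{w/K})$. The same field is used for all $c$. For large $\ell$ we have $K\ge50s^2$, so there are $O(2^w)$ polynomials.

The data set lists all outcomes, counting $\bot$ with multiplicity $|U_c|$. Accuracy is then equal to the probability of predicting $y$.

**Features.** Call $z\in\{0,1\}^J$ *open* for a row if it agrees with $x$ outside block $i^*$. There are three kinds of features.

- *Label features.* There is one family for each pair $(i,p)$. Its feature $a$ has value $x_{i,p}$ if $i\ne i^*$, and value $x_{i,p}\oplus a_{v_p}$ if $i=i^*$.
- *Pointer features* $(z,j)$, for $z\in\{0,1\}^J$ and $j\in[s]$. The value is bit $j$ of the name of $c$ if $z$ is open, and 0 otherwise.
- *Share features* $(z,c',b,j)$, for every $z$, challenge $c'$, answer $b\in B_{c'}$ and $j\in[5s]$. The value is 0 unless $z$ is open and $c'=c$. In that case the first $5s-1$ shares are the bits $\xi(b,j)$. The last share is chosen so that the parity of all $5s$ shares is
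$$y\oplus\mathrm{par}(x)\oplus\bigoplus_{p=1}^m b_{i^*,v_p}.\tag{1}$$

Pointer and share features are called *addressed*, and $z$ is their address.

**Pricing.** There are $E=O(2^{w/K})$ addressed features. Hence $|F|=\Theta(2^w)$ and $|R|=O(2^wN^m)=O(|F|^2)$. A row probes only families of block $i^*$. By Proposition 1, pricing of length at most $K$ takes
$$O(2^{(4m+3)w})\tag{2}$$
operations.

**Satisfiable formulas.** Take the labels of Proposition 4(i). A tree can proceed as follows.

1. Test label $a^i$ in every family $(i,p)$. The outcomes form an open address $z$.
2. Read the $s$ pointer features at $z$, which reveal $c$.
3. Read the $5s$ shares at $z$ of an answer $b\in B_c$ that agrees with the labels.

We have $\mathrm{par}(z)=\mathrm{par}(x)\oplus\bigoplus_p a^{i^*}_{v_p}$. By (1), adding $\mathrm{par}(z)$ to the parity of the shares gives $y$. So there is a perfect tree of depth $J+6s$.

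### 6.3 Far formulas

**Proposition 5.** *If the formula is far and $\ell$ is sufficiently large, every tree of depth at most $J+7s$ has accuracy less than $1/2+\varepsilon$.*

*Proof.* On a path, call a test *first* if it is the first test of its family. All other tests, including all addressed tests, are *extra*.

**Step 1: the tree tests all families before using an address.** Call an addressed test *early* if at least $s$ families are still untested when it is made. Delete every early test, continuing as if its outcome were 0.

This changes the prediction only if, in the run of the new tree, a deleted test has an open address. Up to a deleted test, that run has read only label features. At least $s-m$ untested families lie outside block $i^*$, and their bits $x_{i,p}$ are uniform and independent of the run so far. The accuracy therefore changes by at most
$$(J+7s)\,2^{m-s},\tag{3}$$
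which tends to 0 as $\ell$ grows.

A path that still contains an addressed test has more than $J-s$ first tests, and so fewer than $8s$ extra tests. Consequently, a node reached after $8s$ extra tests has no addressed test above or below it. The target is independent of the label features taken together. We may therefore replace the subtree at such a node by a leaf without changing the accuracy.

Finally, just before the first addressed test of each path, insert one test for each untested family and ignore its outcome. On paths without addressed tests, insert these tests at the end. On each path this turns fewer than $s$ later tests into extra tests.

In the resulting tree, every path tests all $J$ families before any addressed feature, and has at most $9s$ extra tests.

**Step 2: a modified run.** Run this tree on a random row, and let $z_{i,p}$ be the outcome of the first test in family $(i,p)$. Modify the run as follows:

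- answer every later test in family $(i,p)$ by $z_{i,p}$;
- answer every test with an address other than $z$ by 0.

The address $z$ is open, and tests at $z$ receive their true outcomes.

Say that an extra test *touches* block $i$ if it belongs to a family of that block, or if its address differs from $z$ and does so only inside that block. A test touches at most one block. The modified run equals the true run unless it touches $i^*$.

Each first test involves a fresh uniform bit of $x$. Hence $z$ is uniform and independent of $(y,i^*,c,v_1,\dots,v_m,\xi)$.

Let $a^{i,p}$ be the label used in the first test of family $(i,p)$. In the modified run these labels are functions of $z$ alone, so they are independent of $c$. By (1), the shares of an answer $b\in B_c$ have parity $y\oplus\mathrm{par}(z)\oplus\Delta(b)$, where
$$\Delta(b)=\bigoplus_{p=1}^m\left(a^{i^*,p}_{v_p}\oplus b_{i^*,v_p}\right).$$

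**Step 3: the run does not reveal $i^*$.** Fix $z$ and $c$. They determine all outcomes except those of shares with address $z$ and challenge $c$.

Consider a leaf that is consistent with $z$ and $c$, and whose path gives consistent outcomes to repeated tests. Suppose the path reads $\nu$ distinct such shares. Since $\nu\le9s$, they involve fewer than $50s^2$ of the bits $\xi$, and these bits are independent. Since $9s<2\cdot5s$, at most one answer has all its shares read.

Condition further on $(y,i^*,v_1,\dots,v_m)$. There are two cases.

- If no answer is read completely, the leaf is reached with probability $2^{-\nu}$.
- Suppose $b$ is read completely and its recorded shares have parity $X$. The leaf is then reached with probability $2^{1-\nu}$ if $y=X\oplus\mathrm{par}(z)\oplus\Delta(b)$, and with probability 0 otherwise.

Averaging over $y$ gives $2^{-\nu}$ in both cases. Thus, given $z$ and $c$, the leaf is independent of $(i^*,v_1,\dots,v_m)$. In particular,
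$$\Pr[\text{the modified run touches }i^*]\le9s/\ell\le9\varepsilon/20.\tag{4}$$

**Step 4: accuracy of the modified run.** Condition on $z$, $c$ and the leaf. In the first case of Step 3, $y$ is uniform. In the second, $y$ is a known bit plus $\Delta(b)$.

Put $d_{i,p}=d(a^{i,p},b,i)$. Given $i^*=i$, the terms of $\Delta(b)$ are independent, and term $p$ equals 1 with probability $d_{i,p}/2$. By the inequality of arithmetic and geometric means,
$$0\le\mathbb E(-1)^{\Delta(b)}=\frac1\ell\sum_{i=1}^\ell\prod_{p=1}^m(1-d_{i,p})\le\frac1m\sum_{p=1}^m\ \frac1\ell\sum_{i=1}^\ell(1-d_{i,p})^m .$$

For fixed $z$ and $p$, apply Proposition 4(ii) to $a^{1,p},\dots,a^{\ell,p}$. For all but a fraction $\alpha$ of the challenges, the inner average is at most $\alpha+(1-\theta)^m$, whichever answer $b$ is read. The modified run therefore predicts $y$ with probability at most
$$\frac12+\frac12\big(2\alpha+(1-\theta)^m\big)\le\frac12+\frac\varepsilon4 .$$

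Adding (3) and (4), the original tree has accuracy at most $1/2+7\varepsilon/10+o(1)$ as $\ell\to\infty$. ∎

### 6.4 Proof of Theorem 3

Put
$$\delta=\min\left\{\frac{\varepsilon}{50m},\ \frac{\alpha}{2m},\ \frac{\eta}{4m\rho}\right\}.$$
Given a large $k$, take the largest $\ell$ with $J+6s\le k$. Then $k\le J+6s+m+6$ and $k\le2m\ell$. For large $k$ it follows that $(1+\delta)k\le J+7s$ and $2^{\delta k}\le K$.

By Section 6.2, a satisfiable formula gives case 1. By Proposition 5, a far formula gives case 2.

Construct the data set and run the assumed algorithm, answering its calls within the bound (2). The total time is $O(2^{(\delta k+4m+3)w})$. The exponent is at most
$$\left(2\delta m\rho+\frac{(4m+3)\rho}{\ell}\right)N+O(1).$$
For large $k$ the coefficient of $N$ is less than $\eta$. This contradicts Gap-ETH. ∎

## 7. Constructing trees from generated columns

CG is often used when the candidate splits are too numerous to list. We model this by a *black-box algorithm*. It knows the targets and the names of the features, and it has unlimited computing power. It learns the values of a feature on all rows only when that feature appears in a returned column.

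We allow stronger calls in this section. A call may maximize any function of the names and value vectors of at most $D$ features, with ties broken by a fixed order on the names. This covers nonlinear objectives, arbitrary cuts whose coefficient on a column depends only on that column, and columns that are subtrees with at most $D$ splits in total.

**Theorem 6.** *Fix $k$, $1\le D<2^k$ and $0<\varepsilon<1/2$, and put $L=\lfloor\varepsilon2^k/(4D)\rfloor$. There is $\mu>0$ such that, for all large $n$, some distribution on data sets with $n$ rows and $|F|\ge2^{\mu n}$ has these properties:*

- *every data set has a perfect tree of depth $k$;*
- *a black-box algorithm that makes at most $\mu|F|$ calls outputs a tree of depth at most $L$ and accuracy at least $1/2+\varepsilon$ with probability at most $1/10$.*

*Proof.* The features form $M=\lceil2^{\mu n}\rceil$ *batches*, each indexed by $N_{int}$. Give each batch an independent, uniformly random *type* $S\subseteq N_{int}$ of size $D$. The targets are independent uniform bits.

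For each row and batch, draw independent uniform strings $x,x'\in\{0,1\}^{N_{int}}$. Let $u(x)$ be the last internal node reached by descending the full tree according to $x$. Obtain $\tilde x$ from $x$ by overwriting its bit at $u(x)$ with the target. A batch of type $S$ shows $\tilde x$ on $S$ and $x'$ elsewhere.

This defines the *decoy data*. In the *real data*, one uniformly random batch $i^*$ shows $\tilde x$ at all nodes. The tree that tests feature $u$ of this batch at each node $u$, and predicts the last bit read, is perfect.

**The special batch is not found.** Fix the coins of the algorithm, and assume that it outputs a tree of depth at most $L$. A run *hits* if a returned column or the output uses batch $i^*$. Let $\mathcal D_S$ be the decoy data with the type of $i^*$ set to $S$.

Suppose the real run hits. If it first does so in a column, choose a type $S$ containing the features of batch $i^*$ in that column. Otherwise choose any type $S$. We claim that the run on $\mathcal D_S$ also hits.

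Until one of the two runs hits, both receive the best column that avoids batch $i^*$, so they coincide. The first hitting column of the real run has the same objective value on $\mathcal D_S$, and it beats every column that avoids the batch. So the run on $\mathcal D_S$ hits at that call at the latest. If neither run hits in a column, their outputs are equal. This proves the claim.

In the decoy data, $i^*$ is independent of everything the algorithm sees. Summing over $S$ gives
$$\Pr[\text{the real run hits}]\le\binom{2^k-1}{D}\,\frac{D\mu|F|+2^L}{M}.$$
This is below $1/20$ for small $\mu$ and large $n$.

**The other batches contain no good tree.** Fix the types and a tree of depth at most $L$, and consider a random row of the decoy data. Without overwriting, the features would be independent of the target and the accuracy would be $1/2$.

Overwriting changes that run only if it enters a batch with $u(x)\in S$. For each newly entered batch this has probability at most $D/2^{k-1}$. The expected accuracy is thus at most $1/2+LD/2^{k-1}\le1/2+\varepsilon/2$.

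By Hoeffding's inequality, the accuracy on $n$ rows reaches $1/2+\varepsilon$ with probability at most $\exp(-\varepsilon^2n/2)$. After padding to full depth there are at most $(2|F|)^{2^L}$ trees. If $\mu\le\varepsilon^22^{-L-1}$, the union bound tends to 0. A tree that avoids batch $i^*$ has the same accuracy on the real and the decoy data, which completes the proof. ∎

For $D=k$ the depth in Theorem 6 is nearly the best possible. This follows from Rivest's greedy method [6], which we include for comparison.

**Proposition 7.** *Suppose a perfect tree of depth $k$ exists, and put $Z=\lceil2^k\ln(1/\varepsilon)\rceil$. Then $2^{k+1}Z$ pricing calls of length $k$ suffice for a black-box algorithm to find a tree of depth $kZ$ and accuracy at least $1-\varepsilon$.*

*Proof.* Maintain a set of uncovered rows. Some leaf of the perfect tree receives at least a fraction $2^{-k}$ of them, all with the same target.

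For each target and each direction vector, make a call with zero costs. Use weight 1 on uncovered rows with that target, weight $-|R|$ on the other uncovered rows, and weight 0 elsewhere. The best path returned contains at least a fraction $2^{-k}$ of the uncovered rows, all with the same target. Mark them as covered.

After $Z$ rounds at most $\varepsilon|R|$ rows remain. Checking the paths in order, and predicting the target of the first one followed, gives a tree of depth at most $kZ$. ∎

## 8. Discussion and conclusion

The difficulty of constructing a classification tree does not reduce to the difficulty of finding its paths. On the data sets of Sections 5 and 6, pricing takes polynomial time with an exponent independent of $k$, yet constructing the tree requires an exponent linear in $k$.

This gives a negative worst-case answer to the Branch-and-Price question of [1], however well their pricing question is solved. It also shows that the strength of the relaxation observed there must come from properties of the data. Identifying such properties is a natural next step.

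The results have three limitations. They are asymptotic in $k$ and give no information about depths two to four. Theorems 2 and 3 are conditional. Those two theorems also assume that pricing is performed on the given rows, so they do not cover cuts that introduce artificial rows, as in [8]. Theorem 6 covers such cuts, but only for black-box algorithms.

The main remaining question concerns the depth needed when the data set is fully visible. Depth $(1+\delta)k$ is not enough and depth $O(k2^k)$ is. We do not know whether an efficient oracle algorithm can succeed with depth polynomial in $k$.

## Appendix. Proof of Proposition 4

**Code.** Put $\tau=\lceil\alpha\ell\rceil$. We need $2^\ell$ words of length $\ell$ over the alphabet $\{0,1\}^\rho$, any two of which agree in at most $\tau/2$ positions. They can be chosen greedily, because each chosen word excludes at most a fraction $2^\ell2^{-\rho\tau/2}\le2^{-\ell}$ of all words.

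Split the variables into $\lceil N/\ell\rceil$ *packets* of $\ell$ variables, adding dummy variables if necessary. Encode an assignment to a packet by one of these words. The $w$ coordinates of a label consist of $\rho$ coordinates for each packet. Label $i$ is meant to hold symbol $i$ of every encoded packet.

**Challenges.** Put
$$Q=\left\lceil\frac{4}{\alpha\gamma^2}\binom{\ell}{\tau}\right\rceil,$$
and choose a prime $g$ with $6A\ell^2QK\le g\le12A\ell^2QK$.

We may assume that every original variable occurs and that every clause has three literal occurrences. By repeating fewer than $g$ clauses, split the clauses into $g$ equal groups indexed by $\mathbb Z_g$. For large $N$ this at most doubles their number. In a far formula, every assignment still violates at least a fraction $\gamma/2$ of the clauses.

A challenge is a pair $c=(c_0,c_1)\in\mathbb Z_g^2$. Its clause list consists of the groups $c_0+jc_1$ for $0\le j<Q$, counted with multiplicity. For a uniform challenge, these groups are uniform and pairwise independent. The number of challenges is
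$$g^2\le2^{2(H(\alpha)+\alpha+o(1))\ell},$$
which is at most $2^s$ for large $\ell$.

For each literal occurrence in the clause list, put the $\rho$ coordinates of its packet into $U_c$. Let $B_c$ consist of the assignments to these packets that satisfy the whole list. The bits $b_{i,v}$ are read from the encodings of the packets. We have
$$\log_2|B_c|\le3\ell Q\cdot\frac{2AN}{g}\le\frac{N}{\ell K}\le\frac wK .$$
All these objects can be enumerated within the stated time. Encoding a satisfying assignment proves (i).

**Far formulas.** Fix labels $a^1,\dots,a^\ell$. For each packet they give a word of length $\ell$. For each $I\subseteq[\ell]$ of size $\tau$, define an assignment $\pi_I$ by decoding each packet to a codeword nearest to its word on the positions $I$.

By Chebyshev's inequality, $\pi_I$ violates less than a fraction $\gamma/4$ of the clause list for at most a fraction $4/(\gamma^2Q)$ of the challenges. By a union bound over $I$, all but a fraction $\alpha$ of the challenges are such that every $\pi_I$ violates at least a fraction $\gamma/4$ of the list.

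Fix such a challenge $c$, an answer $b\in B_c$ and a set $I$. Each listed clause violated by $\pi_I$ meets a packet on which $b$ and $\pi_I$ differ. Their codewords for this packet differ in at least $\tau/2$ positions of $I$. The codeword of $\pi_I$ is a nearest one, so the codeword of $b$ differs from the labels in at least $\tau/4$ positions of $I$. Each differing symbol contains a differing bit. Hence
$$\frac1\tau\sum_{i\in I}d(a^i,b,i)\ge\frac\gamma4\cdot\frac13\cdot\frac14\cdot\frac1\rho=\theta .$$

This holds for every $I$ of size $\tau$. So at most $\tau-1<\alpha\ell$ indices satisfy $d(a^i,b,i)<\theta$, which proves (ii). ∎
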